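# The Boosted Difference of Convex Functions Algorithm with Boundary Line Search Has Worst-Case Rate Θ(1/k) for Value-at-Risk Constrained Portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thormann, Vuong and Zemkoho proposed a Boosted Difference of Convex Functions Algorithm (BDCA) for Value-at-Risk (VaR) constrained portfolios, whose line search starts on the boundary of the simplex. Their linear convergence theorem assumes that one of the two convex components is smooth near the limit. This paper shows that the assumption cannot be removed, and determines the worst-case rate without it. We construct a problem with six assets and twenty equally likely scenarios on which the objective gap, the constraint violation and the distance to the limit all have exact order $1/k$. For every exact penalty parameter and every choice of the other parameters, this happens on an open set of starting points. From the same points, the unboosted algorithm reaches a global solution in one step. Conversely, on every program with piecewise linear convex components over a polytope, each infinite run converges to a Karush–Kuhn–Tucker point with objective gap and distance $O(1/k)$. If the limit is a strict local minimizer, or the subtracted component is differentiable there, convergence is linear with factor at most $\sqrt\beta$, where $\beta$ is the backtracking parameter. This factor is attained.

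**Keywords:** Boosted Difference of Convex Functions Algorithm; Line Search; Lower Bound; Portfolio Selection; Value-at-Risk

**Mathematics Subject Classification (2020):** 65K05; 90C26; 90C60; 91G10

## 1. Introduction

"More haste, less speed" [English proverb]. A line search is added to a descent method so that it arrives sooner. When the objective has kinks, however, a long step can pass a solution and end at a point that is barely better than the start. This paper determines how much can be lost in this way by a recent method for portfolio selection.

We first recall the model and its solution by Difference of Convex functions (DC) programming. We then review the available line searches and their rates, and close the introduction with our contributions.

### 1.1. Value-at-Risk Constraints and DC Programming

An investor distributes a budget over $n$ assets. The goal is to maximize the expected return while a lower quantile of the return, the Value-at-Risk (VaR), stays above a threshold. For finitely many scenarios, Wozabal et al. (2010) wrote this quantile as a difference of two piecewise linear concave functions. Wozabal (2012) then applied the DC Algorithm (DCA) to a penalized form of the problem and obtained finite convergence.

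Thormann et al. (2024) regularized both components and introduced a boosted variant (BDCA). Their method computes the DCA point $\mathbf y_k$ from the iterate $\mathbf w_k$. It extends this step to the boundary of the simplex, and backtracks until the objective lies sufficiently far below its value at $\mathbf w_k$. In their experiments it finds feasible portfolios more reliably than its competitors.

The abstract of that paper announces linear convergence for the portfolio problem. The corresponding theorem assumes that one component has a locally Lipschitz gradient at the limit, and this is verified when no scenarios tie at the quantile [cf. Thormann et al. (2024, Theorem 3.3 and Remark 3.3)]. Without the assumption, only a convergent subsequence is obtained. The omitted case matters, because ties occur at every strict local minimizer that holds at least three assets [cf. Remark 3.4 below].

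### 1.2. Line Searches and Their Known Rates

Boosting goes back to Aragón Artacho et al. (2018). It was extended to a non-smooth subtracted component by Aragón Artacho and Vuong (2020), and to linear constraints by Aragón Artacho et al. (2022). These methods accept a point only if it is at least as good as $\mathbf y_k$. Li et al. (2026) keep this test for a non-smooth first component. So does Nguyen (2026), who treats multi-period VaR constraints and proves a linear rate under a no-ties condition. Ferreira et al. (2021) instead allow a controlled increase of the objective. Liu et al. (2019) dispense with differentiability of the subtracted component, but for a method with extrapolation and no line search.

Worst-case examples are known for the DCA [cf. Abbaszadehpeivasti et al. (2021); Gratton and Toint (2026)] and for boosting with a fixed step [cf. Abbaszadehpeivasti et al. (2025)]. They concern function classes with curvature, on which the DCA itself is slow. They therefore give no information about piecewise linear problems.

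Relaxed projection methods are also known to behave irregularly when the relaxation parameters approach two [cf. Bauschke and Tung (2025, Section 5)]. Our example uses this regime. The difference is that the step sizes cannot be prescribed here. The line search has to produce them.

### 1.3. Paper Contributions & Outline

All results concern the algorithm of Thormann et al. (2024) with exactly solved subproblems. The rates are asymptotic statements about individual runs.

1. **Lower bound.** On one six-asset problem, the BDCA converges at the exact rate $1/k$ from an open set of starting points, and no iterate is feasible. This holds for every exact penalty parameter, with the open set depending on the parameters (Theorem 3.1).
2. **Upper bound.** For piecewise linear components over a polytope, every infinite run converges, whichever subgradients are selected. The objective gap and the distance to the limit are $O(1/k)$ (Theorem 3.2). For the gap, the two bounds agree up to an absolute constant.
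3. **Best linear factor.** If the limit is a strict local minimizer, or the subtracted component is differentiable there, the distance is $O(\beta^{k/2})$ for a fixed backtracking parameter $\beta$. This cannot be improved (Theorem 3.3).

The unconditional claim of linear convergence is therefore false. The conditional theorem of Thormann et al. (2024) is not contradicted, since its assumption fails at our limit. We are not aware of an earlier sublinear example for this algorithm, or of an earlier rate for its iterates that allows ties.

Section 2 fixes the notation. Section 3 proves the three theorems, Section 4 gives a slow run in closed form, and Section 5 concludes.

## 2. The Portfolio Problem and the Algorithm

Let $\Delta\subset\mathbb R^n$ be the unit simplex, and let $\boldsymbol\xi_1,\dots,\boldsymbol\xi_S$ be equally likely return vectors. For $\alpha\in(0,1)$, $\mathrm{VaR}_\alpha(\mathbf w)$ is the $\lceil\alpha S\rceil$-th smallest of the returns $\mathbf w^\top\boldsymbol\xi_j$, and $\mathrm{CVaR}_\alpha:=\alpha^{-1}\int_0^\alpha\mathrm{VaR}_u\,du$. The portfolio problem is to minimize $f(\mathbf w):=-S^{-1}\sum_j\mathbf w^\top\boldsymbol\xi_j$ over $\Delta$ subject to $\mathrm{VaR}_\alpha(\mathbf w)\ge r_{\min}$.

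With $\tau>0$ and $t^+:=\max\{t,0\}$, its penalized form is

$$\underset{\mathbf w\in\Delta}{\text{minimize}}\quad\phi(\mathbf w):=f(\mathbf w)+\tau\,\big(r_{\min}-\mathrm{VaR}_\alpha(\mathbf w)\big)^+.\tag{$\mathcal P$}$$

The penalty is *exact* if the two problems have the same global solutions. Fix $0<\gamma<\alpha-(\lceil\alpha S\rceil-1)/S$ and put $\kappa:=(\alpha-\gamma)/\gamma$. Then $\phi=G-H$, where

$$G:=f+\tau\max\big\{r_{\min}-(1+\kappa)\mathrm{CVaR}_\alpha,\ -\kappa\,\mathrm{CVaR}_{\alpha-\gamma}\big\},\qquad H:=-\tau\kappa\,\mathrm{CVaR}_{\alpha-\gamma}$$

[cf. Thormann et al. (2024, Section 2)]. Both functions are *polyhedral*, that is, maxima of finitely many affine functions. A point $\bar{\mathbf w}\in\Delta$ is a *Karush–Kuhn–Tucker (KKT) point* if it minimizes $G(\mathbf w)-\mathbf v^\top\mathbf w$ over $\Delta$ for some $\mathbf v\in\partial H(\bar{\mathbf w})$.

Thormann et al. (2024) add $\frac\rho2\|\cdot\|^2$ to both $G$ and $H$. After completing the square, their Algorithm 2 takes the following form.

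> **Algorithm (BDCA).** Given $\mathbf w_0\in\Delta$, $\rho>0$ and $\beta\in(0,1)$, repeat for $k=0,1,\dots$
>
> 1. Select $\mathbf v_k\in\partial H(\mathbf w_k)$ and set $\Phi_k(\mathbf w):=G(\mathbf w)-H(\mathbf w_k)-\mathbf v_k^\top(\mathbf w-\mathbf w_k)$.
> 2. Let $\mathbf y_k$ minimize $\Phi_k+\frac\rho2\|\cdot-\mathbf w_k\|^2$ over $\Delta$. Set $\mathbf d_k:=\mathbf y_k-\mathbf w_k$, and stop if $\mathbf d_k=\mathbf 0$.
> 3. Set $\lambda_k:=\max\{\lambda:\mathbf w_k+\lambda\mathbf d_k\in\Delta\}$.
> 4. While $\phi(\mathbf w_k+\lambda_k\mathbf d_k)>\phi(\mathbf w_k)-\rho\lambda_k^2\|\mathbf d_k\|^2$, replace $\lambda_k$ by $\max\{1,\beta\lambda_k\}$.
> 5. Set $\mathbf w_{k+1}:=\mathbf w_k+\lambda_k\mathbf d_k$.

The DCA always takes $\lambda_k=1$. The model satisfies $\Phi_k\ge\phi$, with equality at $\mathbf w_k$. The point $\mathbf y_k\in\Delta$ is characterized by

$$\Phi_k(\mathbf w)\ge\Phi_k(\mathbf y_k)-\rho\,\mathbf d_k^\top(\mathbf w-\mathbf y_k)\qquad\text{for all }\mathbf w\in\Delta.\tag{1}$$

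Taking $\mathbf w=\mathbf w_k$ shows that $\lambda_k=1$ passes the test in Step 4. Hence, as in Thormann et al. (2024, Theorem 3.1),

$$\rho\|\mathbf d_k\|^2\le\rho\|\mathbf w_{k+1}-\mathbf w_k\|^2\le\phi(\mathbf w_k)-\phi(\mathbf w_{k+1}).\tag{2}$$

We use the error bound of Hoffman (1952): for a solvable finite system of linear inequalities, the distance from any point to the solution set is at most a constant times the largest violation at that point. It yields the following known fact about proximal steps [cf. Ferris (1991)]. We write $P_A$ for the Euclidean projection onto $A$.

**Lemma 2.1.** *Let $\Phi$ be polyhedral and $A:=\arg\min_\Delta\Phi$. There is $\sigma>0$ with $\Phi-\min_\Delta\Phi\ge\sigma\operatorname{dist}(\cdot,A)$ on $\Delta$. For any such $\sigma$, if $\rho\operatorname{dist}(\mathbf w,A)\le\sigma$, then $P_A\mathbf w$ minimizes $\Phi+\frac\rho2\|\cdot-\mathbf w\|^2$ over $\Delta$.*

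**Proof.** The first claim is Hoffman's bound. Let $s:=\operatorname{dist}(\mathbf w,A)$, and let $\mathbf y\in\Delta$ have distance $t$ from $A$. Then

$$\Phi(\mathbf y)-\min_\Delta\Phi+\tfrac\rho2\|\mathbf y-\mathbf w\|^2\ \ge\ \sigma t+\tfrac\rho2(s-t)^2\ \ge\ \tfrac\rho2s^2,$$

and $P_A\mathbf w$ attains the last value. ∎

## 3. The Worst-Case Rate of the BDCA

We begin with the slow example. We then show that no run is slower, and finally identify limits at which the rate is linear.

### 3.1. A Portfolio Problem with Sublinear Convergence

Near one point $\bar{\mathbf w}$, the solutions of our problem form a cone with three edges. Each DCA step projects onto one edge. The line search continues through that edge until a weight vanishes, and at the new point the next edge is selected. The iterates thus circle the cone without entering it.

Let $n=6$, $S=20$ and $\alpha=0.05$. Fix any $r_{\min}$ and any $\theta>0$. For $i\in\{1,2,3\}$, let $i^+$ and $i^-$ be the cyclic successor and predecessor of $i$ within $\{1,2,3\}$. Define

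$$m_i:=w_1+w_2+w_3-4w_i,\qquad a:=w_4-\tfrac13-w_1+2w_2,\qquad b:=w_5-\tfrac13-w_2+2w_3 .$$

We specify the scenarios through their shortfalls $s_j(\mathbf w)=r_{\min}-\mathbf w^\top\boldsymbol\xi_j$ on $\Delta$:

$$\begin{aligned}
s_i&:=4(w_i-2w_{i^+})=3m_{i^+}+m_{i^-},&&i=1,2,3,\\
s_{3+i}&:=m_i+b,\qquad s_{6+i}:=m_i-b,&&i=1,2,3,\\
s_{10}&:=-a,\\
s_j&:=2\theta a-\tfrac1{10}(s_1+\dots+s_{10})-(3+4\theta),&&j=11,\dots,20.
\end{aligned}\tag{3}$$

Thus asset $l$ returns $r_{\min}-s_j(\mathbf e_l)$ in scenario $j$, where $\mathbf e_l$ is the $l$-th unit vector.

The last ten scenarios only set the expected returns. They give $f=\theta a+\phi^*$ for a constant $\phi^*$. Since $s_1+\dots+s_{10}=-6(w_1+w_2+w_3)-a$ and $a\le5/3$, they satisfy $s_j<s_{10}$ on $\Delta$.

Put $M:=\max_js_j$. Because $\alpha=1/S$, the functions $\mathrm{VaR}_\alpha$, $\mathrm{CVaR}_\alpha$ and $\mathrm{CVaR}_{\alpha-\gamma}$ all equal $r_{\min}-M$. The VaR constraint is therefore $M\le0$, and

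$$\phi=\phi^*+\theta a+\tau M^+,\qquad H=\tau\kappa(M-r_{\min}).$$

If $s_i$ is the only largest shortfall at $\mathbf w_k$, then $H$ is differentiable there, and on $\Delta$ the model $\Phi_k$ equals

$$\Phi^i:=\phi+\tau\kappa(M-s_i).$$

To describe the geometry, let $\bar{\mathbf w}:=(0,0,0,\frac13,\frac13,\frac13)$ and

$$\mathbf E_1:=(1,0,0,1,0,-2),\quad\mathbf E_2:=(0,1,0,-2,1,0),\quad\mathbf E_3:=(0,0,1,0,-2,1).$$

Every $\mathbf w\in\Delta$ satisfies

$$\mathbf w=\bar{\mathbf w}+w_1\mathbf E_1+w_2\mathbf E_2+w_3\mathbf E_3+(0,0,0,a,b,-a-b).\tag{4}$$

We have $\|\mathbf E_i\|^2=6$ and $\mathbf E_i^\top\mathbf E_j=-2$ for $i\ne j$. The vectors $\mathbf R_i:=\mathbf E_{i^-}+2\mathbf E_i+\mathbf E_{i^+}$ therefore satisfy

$$\mathbf R_i^\top\mathbf E_i=8,\qquad\mathbf R_i^\top\mathbf E_{i^\pm}=0,\qquad\|\mathbf R_i\|^2=16.\tag{5}$$

**Lemma 3.1.** *The penalty is exact if and only if $\tau>\theta$. In that case $\min_\Delta\phi=\min_\Delta\Phi^i=\phi^*$ for $i=1,2,3$, and*

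$$A_i:=\arg\min_\Delta\Phi^i=\{\bar{\mathbf w}+t\mathbf R_i:t\ge0\}\cap\Delta.$$

**Proof.** Feasible points satisfy $a\ge0$, and $\bar{\mathbf w}$ is feasible with $a=0$. The solutions of the constrained problem are thus the points with $M\le0$ and $a=0$.

Since $-a\le M^+$, we have $\phi-\phi^*\ge(\tau-\theta)M^+$. For $\tau>\theta$, the minimizers of $\phi$ are therefore exactly these solutions. For $\tau\le\theta$, consider $\frac16(1,\dots,1)+t(\mathbf e_6-\mathbf e_4)$ with small $t>0$. This point has $M=-a=t$, so it is infeasible and has $\phi\le\phi^*$.

Now let $\tau>\theta$. Then $\Phi^i\ge\phi^*$, with equality if and only if $a=M=s_i=0$. The condition $M\le0$ gives $m_j\le-|b|$ for all $j$. Hence $s_i=3m_{i^+}+m_{i^-}=0$ forces $m_{i^+}=m_{i^-}=b=0$. By (4), this means $\mathbf w=\bar{\mathbf w}+t\mathbf R_i$ with $t\ge0$. Conversely, such a point has $m_i=-4t$ and $m_{i^\pm}=a=b=0$, so $M=s_i=0$. ∎

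For the rest of this subsection let $\tau>\theta$, and let $\sigma$ be a constant from Lemma 2.1 that is valid for all three $\Phi^i$. The iterates will have the form

$$\mathbf W_i(c,N,\omega,\mathbf z):=\bar{\mathbf w}+c\,\big[(N+1-\omega)\mathbf E_{i^-}+N\mathbf E_i+\omega\mathbf E_{i^+}+\mathbf z\big].$$

We call the parameters *admissible* if

$$c>0,\quad N\ge2,\quad0\le\omega\le\tfrac1{20},\quad z_1=z_2=z_3=z_4+z_5+z_6=0,\quad\|\mathbf z\|\le\tfrac1{20}.$$

The quantities $\omega$ and $\mathbf z$ are needed only to obtain an open set of starting points. The next lemma computes one iteration exactly.

**Lemma 3.2.** *Let $\mathbf w=\mathbf W_i(c,N,\omega,\mathbf z)$ have admissible parameters with*

$$cN\le\min\Big\{\frac1{40},\frac{\sigma}{7\rho}\Big\},\qquad cN^2\le\frac{\tau}{324\rho}.\tag{6}$$

*Put $\nu:=\mathbf R_i^\top\mathbf z/8$ and $\mu:=(N+\nu)/(N+2-2\omega-\nu)$. Then $\mathbf w\in\Delta$, and $H$ is differentiable at $\mathbf w$. The DCA point lies in $A_i$, the first trial step is accepted, and the next iterate is*

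$$\mathbf w':=\mathbf W_{i^+}(\mu c,\ N+1-2\omega,\ 0,\ -\mathbf z).$$

**Proof.** *Membership in $\Delta$.* By (5), $|\nu|\le1/40$. Hence $0<\mu<1$, and the parameters of $\mathbf w'$ are admissible. Moreover,

$$\|\mathbf w-\bar{\mathbf w}\|\le c\big(\sqrt6(2N+1)+\tfrac1{20}\big)\le7cN,\qquad\|\mathbf w'-\bar{\mathbf w}\|\le7c(N+1)\le11cN.\tag{7}$$

Both distances are below $1/3$, so the last three weights of both points are positive. The first three are nonnegative, and the weights sum to one. Thus $\mathbf w,\mathbf w'\in\Delta$.

*The largest shortfall.* At $\mathbf w$ we have $s_i=4c(N-2\omega)\ge c(4N-0.4)$ and $s_{i^\pm}<0$. The shortfalls $s_4,\dots,s_{10}$ are at most $c(2N+1.05)$, which is smaller than $s_i$. Hence $s_i$ is the only largest shortfall, the model is $\Phi^i$, and

$$M(\mathbf w)=4c(N-2\omega),\qquad\phi(\mathbf w)-\phi^*=c\,\big[4\tau(N-2\omega)+\theta z_4\big].\tag{8}$$

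The same formulas hold for $\mathbf w'$ with its own parameters.

*The DCA point and the boundary step.* By (5), the projection of $\mathbf w$ onto the line $\bar{\mathbf w}+\mathbb R\mathbf R_i$ is $\mathbf y:=\bar{\mathbf w}+t\mathbf R_i$, where $t:=c(N+\nu)/2>0$. Let $p:=c(N+1-\omega)=w_{i^-}$. Then $\mu=t/(p-t)$, so $(1+\mu)t=\mu p$. Consequently,

$$\begin{aligned}
\mathbf w+(1+\mu)(\mathbf y-\mathbf w)&=\bar{\mathbf w}+\mu\,\big[p\mathbf R_i-(\mathbf w-\bar{\mathbf w})\big]\\
&=\bar{\mathbf w}+\mu c\,\big[(N+2-2\omega)\mathbf E_i+(N+1-2\omega)\mathbf E_{i^+}-\mathbf z\big]=\mathbf w'.
\end{aligned}\tag{9}$$

Thus $\mathbf y$ lies between $\mathbf w$ and $\mathbf w'$, which gives $\mathbf y\in\Delta$ and $\mathbf y=P_{A_i}\mathbf w$. By (6) and (7), $\rho\operatorname{dist}(\mathbf w,A_i)\le\sigma$. Lemma 2.1 now shows that $\mathbf y$ is the DCA point. The weight with index $i^-$ is positive at $\mathbf w$ and zero at $\mathbf w'$, so Step 3 selects $\lambda=1+\mu$.

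*Acceptance.* Put $\zeta:=\theta z_4/(4\tau)$, so that $|\zeta|\le1/80$. From (8),

$$\begin{aligned}
\frac{\phi(\mathbf w)-\phi(\mathbf w')}{4\tau c}&=(1-\mu)(N+1-2\omega-\zeta)-1+2\zeta\\
&=(2-2\omega-2\nu)\Big(1-\frac{1-\nu+\zeta}{N+2-2\omega-\nu}\Big)-1+2\zeta\\
&\ge1.85\cdot0.7-1.025>\tfrac14 .
\end{aligned}$$

By (6) and (7), $\rho\|\mathbf w'-\mathbf w\|^2\le324\rho c^2N^2\le\tau c$. The first trial step therefore passes the test. ∎

It remains to show that (6) can be maintained for all iterations.

**Theorem 3.1 (Sublinear Convergence).** *Consider problem (3) with any $\tau>\theta$, $\rho>0$ and $\gamma\in(0,\alpha)$. There is a nonempty set $U$, open relative to $\Delta$, such that the following holds for all $\mathbf w_0\in U$ and $\beta\in(0,1)$.*

*(i) The BDCA never stops. At every iterate the subgradient is unique and the first trial step is accepted.*

*(ii) Every $\mathbf w_k$ violates the VaR constraint, while every $\mathbf y_k$ is a global solution. In particular, the DCA reaches a global solution in one step and stops there.*

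*(iii) There is $Q\ge C_0\tau/\rho$, with an absolute constant $C_0>0$, such that*

$$\phi(\mathbf w_k)-\phi^*\sim\frac{4\tau Q}k,\quad M(\mathbf w_k)\sim\frac{4Q}k,\quad\|\mathbf w_k-\bar{\mathbf w}\|\sim\frac{\sqrt8\,Q}k,\quad\|\mathbf w_{k+1}-\mathbf w_k\|\sim\frac{4Q}k .$$

**Proof.** Start from $i_0=2$ and admissible parameters, and iterate the map of Lemma 3.2, for the moment without regard to (6). For $k\ge1$ this gives

$$N_k=N_0+k-2\omega_0,\qquad\omega_k=0,\qquad\mathbf z_k=(-1)^k\mathbf z_0 .$$

The index $i_k$ has period three, so $\nu_{k+3}=-\nu_k$.

Put $Q_k:=c_kN_k^2$. For $k\ge1$, the inequality $|\log(1+u)-u|\le u^2$, valid for $u\ge-\frac12$, yields

$$\log\frac{Q_{k+1}}{Q_k}=\log\frac{N_k+\nu_k}{N_k+2-\nu_k}+2\log\frac{N_k+1}{N_k}=\frac{2\nu_k}{N_k}+\epsilon_k,\qquad|\epsilon_k|\le\frac7{N_k^2}.$$

The partial sums of $(\nu_k)_{k\ge1}$ are at most $3/40$ in absolute value. By Abel summation, $\sum_{k\ge1}2\nu_k/N_k$ converges, and its partial sums are at most $0.1$ in absolute value. Also $\sum_{k\ge1}|\epsilon_k|\le7/(N_1-1)<3.7$. For the first step, $0.49\le Q_1/Q_0\le2.25$. Altogether $|\log(Q_k/Q_0)|<5$, so

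$$Q_0/150\le Q_k\le150\,Q_0\quad\text{for all }k,$$

and $Q_k$ converges to some $Q\ge Q_0/150$.

Let $Q_*:=\tau/(150\cdot324\rho)$. Choose $N_*\ge2$ with $150Q_*/N_*\le\min\{1/40,\sigma/(7\rho)\}$. Let $U$ consist of the points $\mathbf W_2(c,N,\omega,\mathbf z)$ with admissible parameters and

$$N>N_*,\qquad Q_*/2<cN^2<Q_*,\qquad0<\omega<\tfrac1{20},\qquad\|\mathbf z\|<\tfrac1{20}.$$

The parameters depend continuously on the point. Indeed, $c=w_1-w_2+w_3$, $N=w_2/c$ and $\omega=w_3/c$, and $c\mathbf z$ is the last term of (4). Hence $U$ is nonempty and relatively open.

For $\mathbf w_0\in U$ we have $Q_k\le150Q_*$ and $c_kN_k=Q_k/N_k\le150Q_*/N_*$. Thus (6) holds for every $k$, and by Lemma 3.2 the sequence above is the BDCA sequence. This proves (i). Part (ii) follows from (8), Lemma 3.1 and (2).

Finally, $Q\ge Q_*/300$, $kc_kN_k\to Q$ and $c_k=O(k^{-2})$. Part (iii) follows from (8), together with $\|\mathbf E_{i^-}+\mathbf E_i\|^2=8$ and $\|\mathbf E_{i^+}-\mathbf E_{i^-}\|^2=16$. ∎

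**Remark 3.1 (Nature of the Example).** The constrained problem is a linear program, and $\phi$ is convex and polyhedral. By Lemma 2.1, $\phi$ grows at least linearly with the distance from its minimizers. Neither convexity nor a favorable Kurdyka–Łojasiewicz exponent therefore implies a linear rate for this line search. Ten scenarios tie at $\bar{\mathbf w}$, and neither $G$ nor $H$ is differentiable there. The size of the returns is immaterial, since multiplying all shortfalls and $\rho$ by a common positive factor leaves the iterates unchanged.

**Remark 3.2 (Adaptive Parameters).** The map in Lemma 3.2 does not involve $\tau$, $\rho$ or $\beta$, and $\sigma$ remains valid when $\tau$ increases. The same iterates therefore arise for arbitrary sequences $\tau_k\ge\tau$, $0<\rho_k\le\rho$ and $\beta_k\in(0,1)$. Raising the penalty and lowering the regularization, as in Thormann et al. (2024, Subsection 4.1), does not help on $U$.

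### 3.2. A Matching Upper Bound for Piecewise Linear Objective Functions

We now show that no run is slower than the example. The main difficulty is the convergence of the iterates. By Theorem 3.1(iii) their path can have infinite length, so the usual summation of step lengths is not available. We use a potential built from projections onto finitely many cones instead. The resulting estimate is similar in spirit to boundedness theorems for products of projections [cf. Meshulam (1996); Bauschke and Tung (2025)], although the proof does not use them.

**Theorem 3.2 (Convergence without Smoothness).** *Let $G$ and $H$ be any polyhedral functions, let $\Delta$ be any polytope, and let $L$ be a Lipschitz constant of $\phi=G-H$ on $\Delta$. Every infinite BDCA sequence with fixed parameters converges to a KKT point $\bar{\mathbf w}$. With $\delta_k:=\phi(\mathbf w_k)-\phi(\bar{\mathbf w})$, the following holds.*

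*(i) $\|\mathbf w_k-\bar{\mathbf w}\|\le C\delta_k$ for all large $k$, where $C$ depends only on $G$, $H$, $\Delta$ and $\bar{\mathbf w}$.*

*(ii) $\limsup_{k\to\infty}k\delta_k\le L^2/\rho$.*

*(iii) As $\epsilon\to0$, the first $k$ with $\|\mathbf w_{k+1}-\mathbf w_k\|\le\epsilon$ is at most $(2+o(1))L/(\rho\epsilon)$.*

**Proof.** Let $\bar{\mathbf w}$ be a cluster point, and put $\mathbf x_k:=\mathbf w_k-\bar{\mathbf w}$. By (2), $\delta_k$ decreases strictly to zero and the steps tend to zero. The $\mathbf v_k$ are bounded and $\partial H$ has a closed graph. Passing to the limit in (1) along a subsequence shows that $\bar{\mathbf w}$ is a KKT point.

*Step 1: Local cones.* By polyhedrality, there are $D>0$, a polyhedral cone $T$, and maxima $G_0,H_0$ of finitely many linear functions such that, for $\|\mathbf x\|\le2D$,

$$\bar{\mathbf w}+\mathbf x\in\Delta\iff\mathbf x\in T,\qquad G(\bar{\mathbf w}+\mathbf x)=G(\bar{\mathbf w})+G_0(\mathbf x),\qquad H(\bar{\mathbf w}+\mathbf x)=H(\bar{\mathbf w})+H_0(\mathbf x).$$

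Write $H_0(\mathbf x)=\max_{j\in J}\mathbf h_j^\top\mathbf x$, and let $I(\mathbf x)$ be the set of maximizing indices. For nonempty $I\subseteq J$, define

$$F_I:=\{\mathbf z\in T:\ H_0(\mathbf z)\le\mathbf h_j^\top\mathbf z\ \text{ and }\ G_0(\mathbf z)\le\mathbf h_j^\top\mathbf z\ \text{ for all }j\in I\}.$$

These are convex polyhedral cones, and $F_I\cap F_{I'}=F_{I\cup I'}$. Hoffman's bound gives $\Gamma\ge1$ such that, for all $\mathbf x\in T$ and all $I,I'$,

$$\operatorname{dist}(\mathbf x,F_{I(\mathbf x)})\le\Gamma\,\big(G_0(\mathbf x)-H_0(\mathbf x)\big)^+,\tag{10}$$

$$\operatorname{dist}(\mathbf x,F_{I\cup I'})\le\Gamma\max\{\operatorname{dist}(\mathbf x,F_I),\operatorname{dist}(\mathbf x,F_{I'})\}.\tag{11}$$

The projection $P_I$ onto the cone $F_I$ satisfies

$$\|P_I\mathbf x\|^2=\|\mathbf x\|^2-\operatorname{dist}(\mathbf x,F_I)^2=\max_{\mathbf z\in F_I}\big(2\mathbf x^\top\mathbf z-\|\mathbf z\|^2\big).\tag{12}$$

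Set $C:=\Gamma(2\Gamma)^{|J|}$. Choose $k_0$ such that $\|\mathbf w_{k+1}-\mathbf w_k\|\le D/4$ and $C\delta_k\le D/4$ for all $k\ge k_0$.

*Step 2: Monotonicity of projections.* We claim that

$$\|P_I\mathbf x_{k+1}\|\ge\|P_I\mathbf x_k\|\qquad\text{if }k\ge k_0,\ \|\mathbf x_k\|\le D\ \text{ and }\ I\supseteq I(\mathbf x_k).\tag{13}$$

Let $\mathbf z:=P_I\mathbf x_k$. The vector $\mathbf v_k$ is a convex combination of the $\mathbf h_j$ with $j\in I(\mathbf x_k)$, so $G_0(\mathbf z)\le\mathbf v_k^\top\mathbf z$. For small $t>0$, the point $\mathbf y_k+t\mathbf z$ is within $2D$ of $\bar{\mathbf w}$ and lies in $\Delta$. By (1) and the sublinearity of $G_0$,

$$-\rho t\,\mathbf d_k^\top\mathbf z\le\Phi_k(\mathbf y_k+t\mathbf z)-\Phi_k(\mathbf y_k)\le t\,\big(G_0(\mathbf z)-\mathbf v_k^\top\mathbf z\big)\le0 .$$

Hence $\mathbf x_{k+1}^\top\mathbf z\ge\mathbf x_k^\top\mathbf z$, and (12) gives (13).

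*Step 3: The potential.* Let $k_0\le k<l$, and suppose that $\mathbf x_k,\dots,\mathbf x_l$ all have norm at most $D$. We claim that

$$\|\mathbf x_k\|\le\|\mathbf x_l\|+C\delta_k.\tag{14}$$

Put $B_m:=\Gamma(2\Gamma)^m\delta_k$ and

$$\Psi(\mathbf x):=\max_I\big(\|P_I\mathbf x\|^2+B_{|I|}^2\big)=\|\mathbf x\|^2+\max_I\big(B_{|I|}^2-\operatorname{dist}(\mathbf x,F_I)^2\big).$$

Fix $j$ with $k\le j<l$, and let $I$ attain the maximum at $\mathbf x_j$. By (10), $\operatorname{dist}(\mathbf x_j,F_{I(\mathbf x_j)})\le\Gamma\delta_j\le B_0$. The last maximum is therefore nonnegative. This gives $\Psi(\mathbf x_j)\ge\|\mathbf x_j\|^2$ and $\operatorname{dist}(\mathbf x_j,F_I)\le B_{|I|}$.

Suppose that $I':=I\cup I(\mathbf x_j)$ were larger than $I$. Then (11) would give

$$B_{|I'|}^2-\operatorname{dist}(\mathbf x_j,F_{I'})^2\ge4\Gamma^2B_{|I|}^2-\Gamma^2B_{|I|}^2>B_{|I|}^2,$$

which contradicts the choice of $I$. Hence $I\supseteq I(\mathbf x_j)$, and (13) yields $\Psi(\mathbf x_{j+1})\ge\Psi(\mathbf x_j)$. It follows that

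$$\|\mathbf x_k\|^2\le\Psi(\mathbf x_k)\le\Psi(\mathbf x_l)\le\|\mathbf x_l\|^2+C^2\delta_k^2,$$

which proves (14).

*Step 4: Convergence.* Take any $l>k_0$ with $\|\mathbf x_l\|\le D/4$, and argue backwards from $l$ to $k_0$. If $\mathbf x_{k+1},\dots,\mathbf x_l$ have norm at most $D/2$, then $\|\mathbf x_k\|\le D$. So (14) applies and improves this to $\|\mathbf x_k\|\le D/2$. Thus (14) holds for all $k_0\le k<l$. Letting $l\to\infty$ along a subsequence with $\mathbf x_l\to\mathbf 0$ proves (i), and with it the convergence of the whole sequence.

*Step 5: The rate.* For $k\ge k_0$ we have $\mathbf v_k^\top\mathbf x_k=H_0(\mathbf x_k)$, and hence

$$\Phi_k(\bar{\mathbf w})=\phi(\bar{\mathbf w}).\tag{15}$$

Taking $\mathbf w=\bar{\mathbf w}$ in (1) gives $\phi(\mathbf y_k)-\phi(\bar{\mathbf w})\le\rho\|\mathbf d_k\|\,\|\mathbf y_k-\bar{\mathbf w}\|$. Therefore $\delta_k\le L_k\|\mathbf d_k\|$, where $L_k:=L+\rho\|\mathbf y_k-\bar{\mathbf w}\|\to L$. By (2),

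$$\frac1{\delta_{k+1}}-\frac1{\delta_k}\ge\frac{\delta_k-\delta_{k+1}}{\delta_k^2}\ge\frac\rho{L_k^2}.$$

Summation proves (ii). Again by (2), one of the steps with index in $\{k,\dots,2k-1\}$ has length at most $\sqrt{\delta_k/(\rho k)}\le(1+o(1))L/(\rho k)$. This proves (iii). ∎

**Remark 3.3 (Sharpness).** In (3), the functions $s_1,\dots,s_{10}$ are $9$-Lipschitz and $a$ is $3$-Lipschitz, so we may take $L=12\tau$. Theorem 3.1 then shows that (ii) and (iii) are optimal up to absolute constants, including their dependence on $L$ and $\rho$. It also shows that the order $1/k$ for the distance is optimal.

### 3.3. Linear Convergence and Its Best Factor

The limit in Theorem 3.1 is a kink of $H$, and it is not an isolated minimizer. The next theorem shows that both features are necessary.

**Theorem 3.3 (Linear Convergence).** *In the setting of Theorem 3.2, suppose that $\bar{\mathbf w}$ is a strict local minimizer of $\phi$ on $\Delta$, or that $H$ is differentiable at $\bar{\mathbf w}$. Then*

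$$\|\mathbf w_k-\bar{\mathbf w}\|=O(\beta^{k/2}).$$

*For all $\tau,\rho>0$ and $\beta\in(0,1)$, there is a run on a two-asset portfolio problem that satisfies both assumptions and has $\|\mathbf w_k-\bar{\mathbf w}\|=\Theta(\beta^{k/2})$.*

**Proof.** We keep the notation of the previous proof.

*Step 1: $\mathbf y_k=\bar{\mathbf w}$ for all large $k$.* At a strict local minimizer, homogeneity and compactness give $G_0-H_0\ge\sigma\|\cdot\|$ on $T$ for some $\sigma>0$. By $\Phi_k\ge\phi$ and (15), we have $\Phi_k(\mathbf w)-\Phi_k(\bar{\mathbf w})\ge\sigma\|\mathbf w-\bar{\mathbf w}\|$ for $\mathbf w\in\Delta$ near $\bar{\mathbf w}$. Convexity extends this to all of $\Delta$, and Lemma 2.1 gives the claim.

If $H$ is differentiable at $\bar{\mathbf w}$, then $H_0$ is linear, and $\Phi_k$ is the same function for all large $k$. Its set $A$ of minimizers over $\Delta$ contains the KKT point $\bar{\mathbf w}$, and agrees with $\bar{\mathbf w}+F_J$ near that point. For large $k$, Lemma 2.1 gives $\mathbf y_k=P_A\mathbf w_k=\bar{\mathbf w}+P_J\mathbf x_k$. By (13), $\|P_J\mathbf x_k\|$ is eventually nondecreasing. Since it tends to zero, it eventually vanishes.

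*Step 2: The upper bound.* For large $k$ we now have $\mathbf x_{k+1}=(1-\lambda_k)\mathbf x_k$. The run is infinite, so $\mathbf x_{k+1}\ne\mathbf 0$ and $\lambda_k>1$. The iterates thus alternate between the two sides of $\bar{\mathbf w}$ on a fixed line. Since $G_0-H_0$ is positively homogeneous and $0<\delta_{k+2}<\delta_k$, we have $\|\mathbf x_{k+2}\|<\|\mathbf x_k\|$.

Let $\ell_k$ be the distance from $\bar{\mathbf w}$ to the first trial point of iteration $k$, so that $\ell_{k+2}=\ell_k$. The ratio of the accepted step to the first trial step is

$$t_k=\frac{\|\mathbf x_k\|+\|\mathbf x_{k+1}\|}{\|\mathbf x_k\|+\ell_k}=1-\frac{\ell_k-\|\mathbf x_{k+1}\|}{\ell_k+\|\mathbf x_k\|}.\tag{16}$$

The second expression shows that $t_{k+2}<t_k$. Because $\lambda_k>1$, each $t_k$ is an integer power of $\beta$. Hence $t_{k+2}\le\beta t_k$, and $\|\mathbf x_k\|\le t_k\operatorname{diam}\Delta=O(\beta^{k/2})$.

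*Step 3: Sharpness.* Let $n=2$, $S=20$, $\alpha=0.05$, $q:=\sqrt\beta$ and $u:=w_1-1/(1+q)$. Take the shortfalls $s_1:=u$ and $s_j:=-(10\tau+1)u/19-K$ for $j\ge2$, with $K$ so large that $s_j<s_1$ on $\Delta$. Then $H$ is affine near $\Delta$, and $\phi=\frac\tau2|u|$ up to a constant. By Lemma 2.1, the DCA point is $u=0$ whenever $|u|$ is small.

We look for a run $u_k=(-1)^kq^k\eta_k$ with $\eta_k>0$ and $t_k=\beta^{\lfloor k/2\rfloor}$. In the coordinate $u$, the distance $\ell_k$ is $1/(1+q)$ for even $k$ and $q/(1+q)$ for odd $k$. Equation (16) becomes

$$\eta_k=\frac{(1+q)^{-1}-q\,\eta_{k+1}}{1-t_k}.$$

For large $k_1$, the right side is a contraction on bounded sequences $(\eta_k)_{k\ge k_1}$. Its fixed point converges to $(1+q)^{-2}$, because the upper limit of $|\eta_k-(1+q)^{-2}|$ is finite and at most $q$ times itself.

The required step sizes therefore tend to $1+q<2$. They decrease $\phi$ by an amount of order $q^k$, while the test asks only for order $q^{2k}$. So they pass the test for large $k$. Every earlier trial is larger by a factor of at least $1/\beta$. Since $(1+q)/q^2>2$, such a trial increases $\phi$ and is rejected. Starting at $u_k$ for a sufficiently large $k$ gives the desired run. ∎

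**Remark 3.4 (Ties at Strict Minimizers).** If no scenarios tie at the quantile, the VaR is linear near $\bar{\mathbf w}$, and $\phi$ is locally the maximum of two affine functions. If $\bar{\mathbf w}$ has three or more positive weights, the difference of these functions is constant along some segment of $\Delta$ with midpoint $\bar{\mathbf w}$. Then $\phi$ is affine on this segment near $\bar{\mathbf w}$, so $\bar{\mathbf w}$ is not a strict local minimizer. Theorem 3.3 thus covers natural limits that the no-ties condition excludes. We do not revisit the case in which only $G$ is assumed smooth.

## 4. A Run in Closed Form

The constants in (6) are conservative. This section gives a run of moderate size that can be checked by hand. In problem (3), take $\theta=1$, $\tau=2$, $\rho=1$, $\gamma=0.025$ and any $\beta$. We claim that

$$\mathbf w_k=\bar{\mathbf w}+0.12\Big(\frac{\mathbf E_{i^-}}{k+2}+\frac{\mathbf E_i}{k+3}\Big),\qquad i=2,3,1,2,\dots\ \text{ for }k=0,1,2,3,\dots,\tag{17}$$

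is a BDCA sequence. Here $\mathbf w_k=\mathbf W_i(c,N,0,\mathbf 0)\in\Delta$ with $N=k+2$ and $c=0.12/(N(N+1))$. Formulas (8) and (9) remain valid, so only the DCA point and the acceptance test need to be checked.

For the DCA point, let $\mathbf y:=\bar{\mathbf w}+\frac{cN}2\mathbf R_i$. Then $\mathbf w_k-\mathbf y=\frac c2[(N+2)\mathbf E_{i^-}-N\mathbf E_{i^+}]$. By (4), the quantity $\mathbf E_j^\top(\mathbf w-\bar{\mathbf w})+2m_j$ equals $3a+2b$, $b-2a$ and $-a-3b$ for $j=1,2,3$, respectively. Using (5), we obtain on $\Delta$

$$(\mathbf w_k-\mathbf y)^\top(\mathbf w-\mathbf y)=c\,\big[Nm_{i^+}-(N+2)m_{i^-}+\hat a\,a+\hat b\,b\big]$$

with constants $|\hat a|,|\hat b|\le3(N+1)$.

Assign the multiplier $1-c\hat a$ to $s_{10}$, the multiplier $2-c(N+2)$ to $s_i$, and the multipliers $c(4N+6\pm\hat b)/2$ to the shortfalls $m_{i^+}\pm b$. These four numbers $\pi_j$ are nonnegative, and their sum lies in $[3,4]$. Therefore

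$$\Phi^i(\mathbf w)-\Phi^i(\mathbf y)=a-2s_i+2M+2M^+\ \ge\ a-2s_i+\sum_j\pi_js_j=(\mathbf w_k-\mathbf y)^\top(\mathbf w-\mathbf y).$$

This is (1), so $\mathbf y_k=\mathbf y$.

For the acceptance test, the step is $0.12\,[\mathbf E_{i^+}/(N+2)-\mathbf E_{i^-}/N]$. Its length lies between $0.48/(N+2)$ and $0.48/N$. By (8), the objective decreases by

$$\frac{0.96}{(N+1)(N+2)}\ge\frac{0.32}{N^2}>\frac{0.48^2}{N^2},$$

so the step is accepted. Table 1 lists the first iterations.

**Table 1.** The run (17). Only the first three weights are shown. The others follow from (4) with $a=b=0$.

| $k$ | $\mathbf w_k$ | $\mathbf y_k$ (optimal) | $\lambda_k$ | VaR violation at $\mathbf w_k$ |
|---|---|---|---|---|
| 0 | (0.060, 0.040, 0) | (0.020, 0.040, 0.020) | 3/2 | 0.160 |
| 1 | (0, 0.040, 0.030) | (0.015, 0.015, 0.030) | 8/5 | 0.120 |
| 2 | (0.024, 0, 0.030) | (0.024, 0.012, 0.012) | 5/3 | 0.096 |
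| 3 | (0.024, 0.020, 0) | (0.010, 0.020, 0.010) | 12/7 | 0.080 |

In general, $\lambda_k=2-2/(k+4)$ and the violation is $0.48/(k+3)$. Thormann et al. (2024, Subsection 4.2) stop when $\|\mathbf w_{k+1}-\mathbf w_k\|\le10^{-5}$. In exact arithmetic, this run meets that rule after about 48,000 iterations and returns an infeasible portfolio.

## 5. Conclusions

For VaR constrained portfolios, the BDCA with a boundary line search has worst-case rate $\Theta(1/k)$, both in objective value and in distance to the limit. Its step-length stopping rule needs $\Theta(1/\epsilon)$ iterations in the worst case. The rate is linear when the limit is a strict local minimizer or a point where $H$ is differentiable, and the best general factor is then $\sqrt\beta$.

The slow behavior arises because a trial point is compared with $\mathbf w_k$ only. The additional test $\phi(\mathbf w_k+\lambda_k\mathbf d_k)\le\phi(\mathbf y_k)$, used by Li et al. (2026) and Nguyen (2026), costs one function evaluation. With it, the runs of Theorem 3.1 reach a solution in one step.

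Our example is stable under changes of the starting point, but its data satisfy exact linear relations. We make no claim about how often slow runs occur on market data. It also remains open whether fewer than six assets suffice for more haste to mean less speed.

## References

1. Abbaszadehpeivasti, H., de Klerk, E. and Taylor, A. (2025). On the convergence rate of the boosted difference-of-convex algorithm (DCA). arXiv:2510.16569.
2. Abbaszadehpeivasti, H., de Klerk, E. and Zamani, M. (2021). On the rate of convergence of the difference-of-convex algorithm (DCA). arXiv:2109.13566.
3. Aragón Artacho, F. J., Campoy, R. and Vuong, P. T. (2022). The boosted DC algorithm for linearly constrained DC programs. *Set-Valued and Variational Analysis* 30, 1265–1289.
4. Aragón Artacho, F. J., Fleming, R. M. T. and Vuong, P. T. (2018). Accelerating the DC algorithm for smooth functions. *Mathematical Programming* 169, 95–118.
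5. Aragón Artacho, F. J. and Vuong, P. T. (2020). The boosted difference of convex functions algorithm for nonsmooth functions. *SIAM Journal on Optimization* 30, 980–1006.
6. Bauschke, H. H. and Tung, T. T. (2025). On a result by Meshulam. arXiv:2506.22553.
7. Ferreira, O. P., Santos, E. M. and Souza, J. C. O. (2021). A boosted DC algorithm for non-differentiable DC components with non-monotone line search. arXiv:2111.01290.
8. Ferris, M. C. (1991). Finite termination of the proximal point algorithm. *Mathematical Programming* 50, 359–366.
9. Gratton, S. and Toint, Ph. L. (2026). Iteration complexity of the difference-of-convex algorithm for unconstrained optimization: a simple proof. arXiv:2601.15970.
10. Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards* 49, 263–265.
11. Li, Z., Qi, T. and Zeng, T. (2026). An improved boosted DC algorithm for nonsmooth functions with applications in image recovery. arXiv:2602.04237.
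12. Liu, T., Pong, T. K. and Takeda, A. (2019). A refined convergence analysis of pDCAe with applications to simultaneous sparse recovery and outlier detection. *Computational Optimization and Applications* 73, 69–100.
13. Meshulam, R. (1996). On products of projections. *Discrete Mathematics* 154, 307–310.
14. Nguyen, T. T. V. (2026). Multi-period Value-at-Risk constrained portfolio optimization via DC programming. arXiv:2608.13748.
15. Thormann, M.-L., Vuong, P. T. and Zemkoho, A. B. (2024). The boosted difference of convex functions algorithm for Value-at-Risk constrained portfolio optimization. arXiv:2402.09194. All references are to version 2.
16. Wozabal, D. (2012). Value-at-Risk optimization using the difference of convex algorithm. *OR Spectrum* 34, 861–883.
17. Wozabal, D., Hochreiter, R. and Pflug, G. Ch. (2010). A difference of convex formulation of value-at-risk constrained optimization. *Optimization* 59, 377–400.
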